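# A Short Proof of the Error Bound for Adjusted Population Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adjusted population value decomposition (APVD) compresses a group of matrices through two stages of singular value decomposition. For nonzero real matrices of a common size, Wang, Shen and Truong bounded its normalized squared Frobenius error in terms of the fractions of variance kept at each stage. We give a short, self-contained proof of the same bound with no added assumption. We compare the APVD residual, entry by entry, with two other residuals whose total squared norms are given exactly by the Pythagorean theorem. The proof uses no covariance matrices, trace inequalities or preliminary one-sided bound. The one-sided bound follows as a special case.

*Keywords:* Matrix-valued data, Reconstruction error, Singular value decomposition

## 1. Introduction

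Imaging studies often record one large matrix per subject, and the whole collection may not fit in memory. A common remedy is to describe all subjects with one left basis and one right basis, so that each subject needs only a small coefficient matrix. One then wants to know how much of the data has been lost.

There are several ways to choose the bases. Ye [1] fitted them by an iterative least squares algorithm. Ding and Ye [2] avoided the iteration by taking eigenvectors of two covariance matrices. The *population value decomposition* of Crainiceanu et al. [3] saves memory by computing a *singular value decomposition* (SVD) of each matrix, followed by an SVD of the pooled leading singular vectors. Wang et al. [4] weighted these vectors by their singular values and called the resulting method *adjusted population value decomposition* (APVD).

The main theorem of [4] states that, for nonzero real matrices of a common size, the normalized squared Frobenius error $r$ of APVD satisfies
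$$r\le(1-\theta^u\theta^P)+(1-\theta^v\theta^Q),$$
where the four $\theta$'s are the fractions of variance defined in Section 4. The original proof passes through the errors of projecting the data on one side only. Those errors depend on the directions of the discarded singular vectors. One argument is therefore needed to estimate them, and another to combine them.

Our observation is that this intermediate step can be skipped. If each matrix is truncated *before* it is projected on one side, the total error is known exactly. In suitable coordinates, every nonzero entry of the APVD residual is also an entry of one of the two residuals obtained in this way, and the theorem follows. The ingredients are elementary and have precedents, which we credit below. The contribution is the shorter proof.

Section 2 fixes the model and reviews the earlier arguments. Section 3 describes APVD, and Section 4 states the bounds. Two small examples are given in Section 5 and closing remarks in Section 6. Appendix A contains the proofs.

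## 2. Preliminaries

### 2.1. The model

Let $X_1,\dots,X_I$ be nonzero real $m\times n$ matrices. They need not be centered, and zero matrices are excluded only so that the ratios in (4) are defined. Throughout, $\|\cdot\|$ is the Frobenius norm.

Given $L\in\mathbb R^{m\times r_L}$ and $R\in\mathbb R^{n\times r_R}$ with orthonormal columns, the least squares fit of the model $X_i=LW_iR^T+E_i$ is
$$\hat X_i=LL^TX_iRR^T. \tag{1}$$
The *normalized reconstruction error* is
$$r=\frac{\sum_i\|X_i-\hat X_i\|^2}{\sum_i\|X_i\|^2}. \tag{2}$$
All results are deterministic. From now on, $L$ and $R$ denote the APVD estimates.

### 2.2. Review of existing proofs

Wang et al. [4, Appendix A] first bound the one-sided errors $\sum_i\|X_i-LL^TX_i\|^2$ and $\sum_i\|X_i-X_iRR^T\|^2$. They rewrite the second SVD as an eigen-decomposition, split each $X_iX_i^T$ into retained and discarded parts, and drop the trace of a positive semidefinite matrix. They then introduce orthogonal complements, expand the two-sided error as a trace, and use a second positivity argument to bound it by the sum of the one-sided errors.

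Both halves have counterparts elsewhere. The first corresponds to the two-level case of the error bound of Himpe et al. [5, Theorem 3.3] for hierarchical proper orthogonal decomposition. The second is standard for the truncated higher-order SVD; see De Lathauwer et al. [6] and Vannieuwenhoven et al. [7]. Combining these results is the only other route to the theorem that we know in the literature, and it requires the same two estimates.

Our proof replaces both estimates by one comparison of entries. Counting the entries outside a leading block is the device used in [6]. We apply it directly to the twice-truncated matrices of Section 3.2. None of the cited results is assumed.

## 3. Adjusted population value decomposition

### 3.1. The APVD algorithm

Let $X_i$ have rank $r_i$ and SVD
$$X_i=\sum_{j=1}^{r_i}d_{ij}u_{ij}v_{ij}^T,\qquad d_{i1}\ge\dots\ge d_{ir_i}>0.$$
Choose any integers $1\le k_i^u,k_i^v\le r_i$, $1\le r_L\le m$ and $1\le r_R\le n$.

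**Algorithm 1** (APVD [4]).

1. For each $i$, form the matrix $P_i$ with columns $d_{ij}u_{ij}$, $j\le k_i^u$, and the matrix $Q_i$ with columns $d_{ij}v_{ij}$, $j\le k_i^v$. Put $P=[P_1,\dots,P_I]$ and $Q=[Q_1,\dots,Q_I]$.
2. Let $L$ consist of $r_L$ leading left singular vectors of $P$, and let $R$ consist of $r_R$ leading left singular vectors of $Q$.

Ties may be broken arbitrarily. In step 2, singular vectors with singular value zero are allowed.

### 3.2. Connections of APVD with distributed principal component analysis

Let $A_i$ have columns $v_{ij}$, $j\le k_i^u$, and let $B_i$ have columns $u_{ij}$, $j\le k_i^v$. Since $X_iv_{ij}=d_{ij}u_{ij}$ and $X_i^Tu_{ij}=d_{ij}v_{ij}$,
$$P_i=X_iA_i,\qquad Q_i=X_i^TB_i. \tag{3}$$

Each side of APVD is an instance of the distributed principal component algorithm studied by Balcan et al. [8]. Applying its local and global truncations in succession turns $X_i$ into
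$$Y_i=LL^TX_iA_iA_i^T\qquad\text{or}\qquad Z_i=B_iB_i^TX_iRR^T,$$
according to the side. Such twice-truncated matrices appear in the analysis of [8] and in [5, Remark 3.8].

## 4. Theoretical properties

The fractions of variance kept in step 1 are
$$\theta^u=\min_i\frac{\sum_{j\le k_i^u}d_{ij}^2}{\sum_jd_{ij}^2}=\min_i\frac{\|P_i\|^2}{\|X_i\|^2},\qquad
\theta^v=\min_i\frac{\sum_{j\le k_i^v}d_{ij}^2}{\sum_jd_{ij}^2}=\min_i\frac{\|Q_i\|^2}{\|X_i\|^2}. \tag{4}$$
Write $d_{Pj}$ and $d_{Qj}$ for the singular values of $P$ and $Q$, in decreasing order and padded with zeros. The fractions kept in step 2 are
$$\theta^P=\frac{\sum_{j\le r_L}d_{Pj}^2}{\sum_jd_{Pj}^2}=\frac{\|L^TP\|^2}{\|P\|^2},\qquad
\theta^Q=\frac{\sum_{j\le r_R}d_{Qj}^2}{\sum_jd_{Qj}^2}=\frac{\|R^TQ\|^2}{\|Q\|^2}. \tag{5}$$
In each case the first expression is the one in [4, equations (3) and (A.1)]. The second holds because a squared Frobenius norm is the sum of the squared singular values, and because the $j$th rows of $L^TP$ and $R^TQ$ have lengths $d_{Pj}$ and $d_{Qj}$.

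### 4.1. The two-sided bound

**Theorem 1** (Wang et al. [4, Theorem 1]). *Let $X_1,\dots,X_I$ be nonzero real $m\times n$ matrices, and let $L$ and $R$ be given by Algorithm 1. The error (2) of the reconstructions (1) satisfies*
$$r\le(1-\theta^u\theta^P)+(1-\theta^v\theta^Q).$$

The proof gives the two terms a concrete meaning. If the minima in (4) are replaced by the pooled fractions $\|P\|^2/\sum_i\|X_i\|^2$ and $\|Q\|^2/\sum_i\|X_i\|^2$, the bound still holds. Its two terms are then exactly the normalized errors of the approximations $Y_i$ and $Z_i$.

### 4.2. The one-sided bound

**Theorem 2** (Wang et al. [4, Theorem 2]). *With $X_i$ and $R$ as in Theorem 1, the error (2) of the reconstructions $\hat X_i=X_iRR^T$ satisfies*
$$r\le1-\theta^v\theta^Q.$$

In [4] this result is a step toward Theorem 1. Here it is a special case.

## 5. Numerical examples

Both examples are exact and use $m=n=2$ and $k_i^u=k_i^v=r_L=r_R=1$. We write $e_1,e_2$ for the standard basis.

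The first example shows the comparison of entries. Take the four matrices
$$X_1=\begin{pmatrix}3&2\\2&0\end{pmatrix},\qquad X_2=\begin{pmatrix}3&-2\\-2&0\end{pmatrix},\qquad -X_1,\qquad -X_2.$$
Each has singular values $4$ and $1$, with leading singular vectors proportional to $(2,\pm1)^T$. Thus $\theta^u=\theta^v=16/17$, $\theta^P=\theta^Q=4/5$ and $L=R=e_1$. The three residuals of $X_1$ are
$$X_1-\hat X_1=\begin{pmatrix}0&\mathbf 2\\\mathbf 2&0\end{pmatrix},\qquad
X_1-Y_1=\begin{pmatrix}-\frac15&\frac25\\\mathbf 2&0\end{pmatrix},\qquad
X_1-Z_1=\begin{pmatrix}-\frac15&\mathbf 2\\\frac25&0\end{pmatrix}.$$
Each nonzero entry of the first reappears in one of the other two. Here $r=40/85$, and the bound is $21/85+21/85$.

The second example attains the bound. Take the six matrices $\pm e_1e_1^T$, $\pm e_1e_2^T$ and $\pm e_2e_1^T$. Then $\theta^u=\theta^v=1$, $\theta^P=\theta^Q=2/3$ and $L=R=e_1$. Both sides of Theorem 1 equal $2/3$.

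## 6. Conclusions

The APVD error bound follows from one comparison of entries and the Pythagorean theorem. Comparing with the twice-truncated matrices, whose total errors are known exactly, removes the need for a separate analysis of the one-sided projections.

## Appendix A. Proofs

**Proof of Theorem 1.** Scale the data so that $\sum_i\|X_i\|^2=1$, and recall that
$$\hat X_i=LL^TX_iRR^T,\qquad Y_i=LL^TX_iA_iA_i^T,\qquad Z_i=B_iB_i^TX_iRR^T.$$

Use orthonormal bases of $\mathbb R^m$ and $\mathbb R^n$ that begin with the columns of $L$ and $R$; this preserves norms. Then $\hat X_i$ is the upper left $r_L\times r_R$ block of $X_i$ padded with zeros, $Y_i$ vanishes below row $r_L$, and $Z_i$ vanishes to the right of column $r_R$. Hence every nonzero entry of $X_i-\hat X_i$ occurs, in the same position, in $X_i-Y_i$ or in $X_i-Z_i$. Summing squares gives
$$r\le\sum_i\|X_i-Y_i\|^2+\sum_i\|X_i-Z_i\|^2.$$

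The matrix $Y_i$ is the orthogonal projection of $X_i$ onto the space of matrices $LWA_i^T$, and $\|Y_i\|=\|L^TX_iA_i\|=\|L^TP_i\|$ by (3). The Pythagorean theorem and the definitions (5) and (4) give
$$\sum_i\|X_i-Y_i\|^2=1-\|L^TP\|^2=1-\theta^P\|P\|^2\le1-\theta^P\theta^u.$$
The same computation for the transposes gives $\sum_i\|X_i-Z_i\|^2\le1-\theta^Q\theta^v$. ∎

**Proof of Theorem 2.** Apply Theorem 1 with $r_L=m$ and $k_i^u=r_i$. These choices do not affect $R$, $\theta^v$ or $\theta^Q$. They make $LL^T$ the identity and give $\theta^u=\theta^P=1$. ∎
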